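# Horospherical Slicing Beats the Optimal Euclidean Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributions on hyperbolic space can be sliced with geodesic projections (GHSW) or horospherical projections (HHSW), with the same computational complexity. We compare the two through the best Hölder exponent with which they control the Wasserstein distance $W_p$ on a ball. GHSW has the exponents of the Euclidean sliced-Wasserstein distance, which are known for every $p$. We prove that HHSW has a strictly larger exponent in every dimension $d\ge2$ and for every $1\le p<(d+2)/2$. For all other $p$ the exponents coincide. For $p=1$, the exponent rises from $1/d$ to at least $4d/((d+1)(3d-1))$. We also determine the sharp Sobolev index controlled by $HHSW_1$, which is $3(d+1)/4$. The proofs use the two horospheres tangent to each hyperplane element, and an incidence estimate for such pairs.

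## 1. Introduction

Hyperbolic spaces are a standard host for hierarchical data. To compare distributions on them, Bonet et al. (2023) introduced two sliced-Wasserstein discrepancies. Both project onto geodesics through the origin, GHSW by nearest points and HHSW along horospheres. These authors asked whether the discrepancies separate measures. They also observed numerically that HHSW stays closer to the Wasserstein distance, in line with the argument of Chami et al. (2021) that horospherical projections preserve distances better. Both constructions were later extended to Cartan–Hadamard manifolds (Bonet et al., 2024).

That observation concerns distributions which are far apart. For a training loss, one also needs to know how small $W_p$ must be when the loss is small. In Euclidean space, the optimal exponents for this problem are now known. Bonnotte (2013) proved $W_1\lesssim SW_1^{1/(d+1)}$ on a ball, and Carlier et al. (2025) obtained the sharp exponent $1/d$. Zighem (2026) found the sharp exponents for every $p$. See also Niles-Weed and Shkrob (2026).

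For small $p$, the extremal measures oscillate at very small scales, so one might expect curvature to affect only the constants. This is true for geodesic projections and false for horospherical ones. A hyperplane element is tangent to one totally geodesic hypersurface, but to two horospheres, which bend in opposite directions. An oscillation is recorded by both, and it cannot be well aligned with both families at once.

**Contributions.** We show that HHSW has a strictly better exponent than GHSW and Euclidean SW exactly when $p<(d+2)/2$. This includes the usual choice $p=2$ for all $d\ge3$, and no regularity of the measures is assumed. We find the sharp Sobolev threshold for $HHSW_1$. In the hyperbolic plane, we locate the optimal exponent for $p=1$ between $8/15$ and $4/7$.

## 2. Background

Throughout, $d\ge2$, $n=d-1$, and $dv$ is the uniform probability on $S^n$. Implicit constants may depend on the dimension, the radius $R$, and fixed exponents and cutoffs. They never depend on the measures or on a scale parameter.

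### 2.1 Optimal Transport

On $\mathbb R^d$, $SW_p^p(\mu,\nu)$ is the average over $v$ of $W_p^p$ between the images of $\mu$ and $\nu$ under $x\mapsto x\cdot v$. Set
$$s_p=2+\frac{d-2}{\min(p,2)} .$$
Fix a smooth probability density $\chi$ supported in the unit ball, and let $\chi_\ell=\ell^{-d}\chi(\cdot/\ell)$. We use two results of Zighem (2026, Theorems 1.1 and 1.3), for $1\le p<\infty$ and probability measures on the unit ball.

First, the supremum of the exponents $\alpha$ for which $W_p\lesssim SW_p^\alpha$ is $1/\max(p,s_p)$. Second,
$$W_p^p(\mu,\nu)\lesssim\sum_{j\ge0}2^{-pj}\,\|(\mu-\nu)*\chi_{2^{-j}}\|_{L^1}.\tag{1}$$

### 2.2 Hyperbolic Spaces

We work in the Poincaré ball $\mathbb B^d$, and $\Omega_R$ is the closed hyperbolic ball of radius $R$ about $0$. Gradients, convolutions and Sobolev norms refer to the Euclidean coordinates. On $\Omega_R$, hyperbolic and Euclidean distances are comparable.

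**Projections.** The Busemann function of $v\in S^n$ and the coordinate of the geodesic projection are
$$B^v(x)=\log\frac{|v-x|^2}{1-|x|^2},\qquad P^v(x)=\operatorname{arctanh}\frac{2x\cdot v}{1+|x|^2}.$$
The two discrepancies are
$$HHSW_p^p(\mu,\nu)=\int W_p^p(B^v_\#\mu,B^v_\#\nu)\,dv,\qquad GHSW_p^p(\mu,\nu)=\int W_p^p(P^v_\#\mu,P^v_\#\nu)\,dv .$$
The vector $-\nabla B^v(x)$ points along the geodesic from $x$ to $v$ and has length $2/(1-|x|^2)$. We identify $(t,v)\in\mathbb R\times S^n$ with the horosphere $\{B^v=t\}$.

**Fourier transform.** For $f\in C_c^\infty(\mathbb B^d)$, let $\tilde f(\lambda,v)=\int f\,e^{(i\lambda-n/2)B^v}\,d\mathrm{vol}$. Let $\omega(\lambda)=C_d|\Gamma(i\lambda+n/2)/\Gamma(i\lambda)|^2$ be the Plancherel density, which satisfies $|\omega^{(j)}(\lambda)|\lesssim(1+|\lambda|)^{n-j}$. Then (Helgason, 2008, Chapter III, §1)
$$f(x)=\int_{\mathbb R}\Big(\int\tilde f(\lambda,v)\,e^{-(i\lambda+n/2)B^v(x)}\,dv\Big)\omega(\lambda)\,d\lambda,\qquad \int|f|^2\,d\mathrm{vol}=\iint|\tilde f|^2\,\omega\,d\lambda\,dv.\tag{2}$$
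The integral in parentheses is the convolution of $f$ with a spherical function, so it is **even in $\lambda$**. The Laplace–Beltrami operator $\Delta$ acts on $\tilde f$ as multiplication by $-(\lambda^2+n^2/4)$.

## 3. Comparison with the Wasserstein Distance

This section states the results, and Section 4 presents the main tools. Proofs are in Appendix A.

### 3.1 Hölder Exponents

Let $\alpha_p^H$ be the supremum of the $\alpha$ such that $W_p\lesssim HHSW_p^\alpha$ on $\mathcal P(\Omega_R)$. Define $\alpha_p^G$ in the same way for GHSW. Set
$$\gamma_p=\begin{cases}s_p-\Big(\dfrac2p-1\Big)\dfrac{(d-1)^2}{4d},&1\le p<2,\\[2mm] s_p-\dfrac1{16},&p\ge2.\end{cases}$$
In particular, $\gamma_1=(d+1)(3d-1)/(4d)$.

**Theorem 3.1 (Horospherical versus geodesic slicing).** *For all $d\ge2$, $R>0$ and $1\le p<\infty$,*
$$\alpha_p^G=\frac1{\max(p,s_p)},\qquad \frac1{\max(p,\gamma_p)}\le\alpha_p^H\le\frac1p .$$
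*Hence $\alpha_p^H>\alpha_p^G$ if $p<(d+2)/2$, and $\alpha_p^H=\alpha_p^G=1/p$ otherwise.*

| $(d,p)$ | Optimal exponent for SW and GHSW | Lower bound for HHSW |
|---|---|---|
| $(2,1)$ | $1/2$ | $8/15$ |
| $(3,1)$ | $1/3$ | $3/8$ |
| $(d,1)$, $d\to\infty$ | $1/d$ | $\sim4/(3d)$ |
| $(3,2)$ | $2/5$ | $16/39$ |

The lower bound comes from a linear estimate.

**Theorem 3.2 (Smoothing estimate).** *If $s>\gamma_p$, then for all $\mu,\nu\in\mathcal P(\Omega_R)$ and $0<\ell\le1$,*
$$\|(\mu-\nu)*\chi_\ell\|_{L^1}\lesssim\ell^{-s}\,HHSW_p(\mu,\nu).$$

### 3.2 Sharpness

For $s>d/2$, the norm $\|\mu-\nu\|_{H^{-s}}$ is the maximum mean discrepancy of a Matérn kernel. On this scale we obtain the exact threshold.

**Theorem 3.3 (Sobolev threshold).** *On $\mathcal P(\Omega_R)$, the inequality $\|\mu-\nu\|_{H^{-s}}\lesssim HHSW_1(\mu,\nu)$ holds for $s>3(d+1)/4$ and fails for $s<3(d+1)/4$. With $GHSW_1$ in place of $HHSW_1$, it fails for every $s<d+1/2$.*

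For $W_1$ in the plane, Theorem 3.1 is close to optimal.

**Proposition 3.4 (The hyperbolic plane).** *If $d=2$, then $8/15\le\alpha_1^H\le4/7$.*

## 4. Pairs of Tangent Horospheres

Fix $r_1<1$ with $\Omega_R\subset\{|x|<r_1\}$, and $\zeta\in C_c^\infty(\{|x|<r_1\})$ equal to $1$ on $\Omega_R$. Let $T=[-R-1,R+1]$. For $\sigma=\mu-\nu$, put $D(t,v)=\sigma(\{B^v\le t\})$. This function vanishes for $|t|>R$, and
$$\int|D(t,v)|\,dt=W_1(B^v_\#\mu,B^v_\#\nu).$$

**Two reconstruction formulas.** For smooth $f$ supported in $\operatorname{supp}\zeta$, define
$$G_f^\pm(t,v)=2\int_{\pm\lambda>0}\tilde f(\lambda,v)\,e^{-(i\lambda+n/2)t}\,\omega(\lambda)\,d\lambda,\qquad g_f^\pm=\partial_tG_f^\pm .$$
By the evenness in (2), $f(x)=\int G_f^\pm(B^v(x),v)\,dv$ for either sign. Integration by parts gives
$$\int f\,d\sigma=-\iint g_f^+D\,dt\,dv=-\iint g_f^-D\,dt\,dv.\tag{3}$$
Since $|\tilde f|\lesssim(1+|\lambda|)^{-2d-2}\|f\|_{C^{2d+2}}$, we have in particular
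$$\Big|\int f\,d\sigma\Big|\lesssim\|f\|_{C^{2d+2}}\,HHSW_1(\mu,\nu).\tag{4}$$

The two signs are the incoming and outgoing representations of hyperbolic scattering theory. Comparing them is also the basis of the uncertainty principle of Dyatlov and Zahl (2016). We will cut a test function into small pieces and choose a sign for each piece, depending on $\mu$ and $\nu$.

**Wave packets.** We use the standard parabolic decomposition (Seeger et al., 1991; Smith, 1998). Take a real $\theta\in C_c^\infty((1/2,2))$ with $\sum_{h=1,1/2,\dots}\theta(h\rho)^2=1$ for $\rho\ge1$. Take a smooth $\varpi\ge0$ supported in $[-1,1]$ with $\varpi(0)=1$. For small $h$ and $e\in S^n$, define $\Psi_e$ by its Euclidean Fourier transform:
$$\widehat\Psi_e(k)=a_h\,\theta(h|k|)\,\varpi\big(h^{-1}\big|k/|k|-e\big|^2\big).$$
Here $a_h\approx1$ is chosen so that
$$\int\widehat\Psi_e(k)^2\,de=h^{n/2}\theta(h|k|)^2.\tag{5}$$
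Rescaling $k$ by $h$ along $e$ and by $h^{1/2}$ across $e$ gives a bounded family of bump functions. Thus, for every $N$,
$$|\partial^\alpha\Psi_e(x)|\lesssim h^{-|\alpha|-1-n/2}\big(1+|x\cdot e|/h+|x|/h^{1/2}\big)^{-N}.\tag{6}$$

Fix a small $\eta>0$ and set $\tau=h^{(1-\eta)/2}$. We write $O(h^\infty)$ for a quantity that is $O(h^N)$ for every $N$. By (6), $\|\Psi_e\|_{L^1}\lesssim1$, and $\Psi_e$ has mass $O(h^\infty)$ outside the plate $\{|x|\le\tau,\ |x\cdot e|\le\tau^2\}$.

A *flag* is a point $z=(y,e)$ of $\mathcal Z=\{|y|\le r_1\}\times S^n$, which carries the measure $dz=dy\,de$. Let $v^\pm(z)$ be the endpoints of the geodesic rays from $y$ in the directions $\pm e$. Set $\psi_z=\zeta\,\Psi_e(\cdot-y)$ and
$$E^\pm(z)=\big\{(t,v):\ |v-v^\pm(z)|\le C_0\tau,\ \ |t-B^v(y)|\le C_0\tau^2\big\}.$$
These are the horospheres nearly tangent to the plate of $z$, from one side or from the other.

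**Proposition 4.1 (Localization).** *If $C_0$ is large enough, the following hold for all $z\in\mathcal Z$.*

1. *Let $A$ range in a bounded subset of $C_c^\infty(\mathbb B^d)$, and let $\pm\lambda\ge0$. Unless $C_0^{-1}\le h|\lambda|\le C_0$ and $|v-v^\pm(z)|\le C_0\tau$, we have for every $N$*
$$\Big|\int\Psi_e(x-y)A(x)e^{i\lambda B^v(x)}\,dx\Big|\lesssim(h^{-1}+|\lambda|)^{-N}.$$
2. *On $T\times S^n$, for $j=0,1$,*
$$|(h\partial_t)^jg^\pm_{\psi_z}|\lesssim h^{-n-2}\,\mathbf 1_{E^\pm(z)}+O(h^\infty).$$

By (3), $\int\psi_z\,d\sigma$ can be large only if $|D|$ has mass in both $E^+(z)$ and $E^-(z)$. The next result limits how often this happens.

**Counting tangencies.** For $z_0=(y_0,e_0)\in\mathcal Z$, let
$$Q_r(z_0)=\{(y,e)\in\mathcal Z:\ |e-e_0|\le r,\ |y-y_0|\le r,\ |(y-y_0)\cdot e_0|\le r^2\}.$$

**Proposition 4.2 (Tangency bound).** *Let $\beta=\frac{n(n+2)}{2(n+1)}$. Suppose that $c\ge0$ satisfies $\int_{Q_r(z_0)}c^2\,dz\le r^{n+2}$ for all $z_0\in\mathcal Z$ and $\tau\le r\le1$. Then for all positive measures $m^\pm$ on $\mathbb R\times S^n$ of mass at most $1$,*
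$$\tau^{-(3n+4)/2}\int_{\mathcal Z}c(z)\sqrt{m^+(E^+(z))\,m^-(E^-(z))}\,dz\lesssim\tau^{-\beta-O(\eta)}.$$

The proof uses the high–low method of Guth, Solomon and Wang (2019). It is iterated over scales as in Dąbrowski, Orponen and Wang (2023). The rescaling of a well-chosen box in phase space follows an idea of Cohen, Pohoata and Zakharov (2024).

Proposition 4.2 gives the gain for $p<2$. For $p\ge2$ we use a different property of tangent pairs. Fix a horosphere $H$ and a point $x$. The points of $H$ whose opposite tangent horosphere passes through $x$ lie on a round sphere in $H$, so each straight line of $H$ contains at most two of them.

## 5. Conclusion and Discussion

Horospherical slicing controls the Wasserstein distance better than geodesic slicing by a power of the discrepancy, for every $p<(d+2)/2$. The gain also applies to bounded Euclidean data, since they can be rescaled into the Poincaré ball and sliced with $B^v$.

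We have not determined $\alpha_p^H$ when $p<\gamma_p$, and we make no claim that the gain $1/16$ is optimal. We conjecture that $\alpha_1^H=4/7$ in the plane. We have also not tracked how the constants depend on $d$ and $R$, which would matter in numerical use.

## A. Proofs

We use non-stationary phase in the following form. If $a$ is a bump function, $|\nabla\phi|\gtrsim1$ on its support, and the derivatives of $\phi$ of order at least two are bounded, then $\int ae^{i\Lambda\phi}=O(\Lambda^{-N})$ for every $N$. We always take $h$, and hence $\tau$, small in terms of the fixed parameters.

### A.1 Proof of Proposition 4.1

**1.** Let $\Lambda=h^{-1}+|\lambda|$. Split the integral smoothly into the regions $|x-y|\ge\tau$ and $|x-y|\le2\tau$.

In the first region, every derivative of the amplitude is $O(h^\infty)$ by (6). Since $|\nabla B^v|\ge2$, this region contributes $O(h^N(1+|\lambda|)^{-N})$.

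In the second, write $\Psi_e$ as a Fourier integral. The phase is $k\cdot(x-y)+\lambda B^v(x)$, where $|k|\approx1/h$ and $|k/|k|-e|\le\tau$. The map from $v$ to the direction of $-\nabla B^v(y)$ is uniformly bi-Lipschitz. So outside the stated range, and for $C_0$ large,
$$|k+\lambda\nabla B^v(x)|\gtrsim\tau\Lambda .$$
After the substitution $x=y+\tau x'$, non-stationary phase applies with large parameter $\tau^2\Lambda\ge\Lambda^\eta$. The integration in $k$ costs only a fixed power of $h^{-1}$.

**2.** By part 1, $g^\pm_{\psi_z}$ is $O(h^\infty)$ unless $|v-v^\pm(z)|\lesssim\tau$. Up to $O(h^\infty)$, we may also insert a smooth cutoff to $\pm h\lambda\approx1$ in its definition. This gives
$$g^\pm_{\psi_z}(t,v)=\int\psi_z(x)\,e^{-n(t+B^v(x))/2}\,k_h^\pm(t-B^v(x))\,d\mathrm{vol}(x)+O(h^\infty).\tag{7}$$
The kernel $k_h^\pm$ has frequencies of size $\approx1/h$ and of one sign. The symbol bounds on $\omega$ give
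$$|(h\partial_t)^jk_h^\pm(t)|\lesssim h^{-n-2}(1+|t|/h)^{-N}.$$
For $x$ in the plate of $z$ and $|v-v^\pm(z)|\lesssim\tau$, Taylor's formula gives $|B^v(x)-B^v(y)|\lesssim\tau^2$. Since $\tau^2/h=h^{-\eta}$, the claim follows after enlarging $C_0$. The argument for $j=1$ is identical. ∎

### A.2 Proof of Proposition 4.2

**Geometry of flags.** We need four facts.

(G1) The map $z\mapsto(B^{v^+(z)}(y),v^+(z),v^-(z))$ is the Hopf parametrization of the unit tangent bundle, so it is bi-Lipschitz on $\mathcal Z$. Hence if $H^\pm\in E^\pm(z)$ and $H_1^\pm\in E^\pm(z_1)$, then
$$|z-z_1|\lesssim\tau+|H^+-H_1^+|+|H^--H_1^-|.$$

(G2) If $\rho\ge\tau$, $|z-z_1|\lesssim\rho$ and $(t,v)\in E^\pm(z)$, then Taylor's formula gives
$$t-B^v(y_1)=\mp\frac{2\,(y-y_1)\cdot e_1}{1-|y_1|^2}+O(\rho^2).$$

(G3) For any $H^+,H^-$, the set $\{z:\ H^+\in E^+(z),\ H^-\in E^-(z)\}$ has measure $O(\tau^{2n+2})$. Indeed, by (G1) and (G2) it lies in a box $Q_{C\tau}$.

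(G4) Let $\Theta((t,v),(t',v'))=t+t'-2\log(|v-v'|/2)$. If both horospheres pass through $x$, then
$$\Theta=-2\log\sin\big(\tfrac12\angle_x(v,v')\big).\tag{8}$$
This is clear for $x=0$. It follows in general because an isometry $\iota$ with $\iota x=0$ satisfies $|\iota v-\iota v'|^2=e^{-B^v(x)-B^{v'}(x)}|v-v'|^2$. Taking $x=y$ in (8) shows that $|\Theta|\lesssim\tau^2$ on $E^+(z)\times E^-(z)$.

**Step 1: choice of a box.** Let $\mathcal S_{\mathcal Y}(m^+,m^-)$ be the left side of the proposition, with the integral restricted to $\mathcal Y$. It is subadditive and homogeneous of degree $1/2$ in each measure.

Let $\Gamma(r)$ be the supremum of $\mathcal S_{Q_r(z_0)}(m^+,m^-)$ over all $z_0$ and all measures of mass at most $1$. By Cauchy–Schwarz, $\Gamma(r)$ is finite and $\Gamma(\tau)\lesssim1$.

Fix a small constant $r_*$. Choose $r\in[\tau,r_*]$ that maximizes $\Gamma(r)r^{-\beta}$ up to a factor $2$, and put $\Gamma=\Gamma(r)$ and $M=r/\tau$. Since $O(1)$ boxes of radius $r_*$ cover $\mathcal Z$, it suffices to prove
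$$\Gamma\lesssim\tau^{-O(\eta)}M^\beta.\tag{9}$$
Choose $z_0$ and $m^\pm$ with $\mathcal S(m^+,m^-)\ge\Gamma/2$, where $\mathcal S=\mathcal S_{Q_r(z_0)}$.

Give a horosphere $(t,v)$ near $E^\pm(z_0)$ the coordinates $(\bar t,\xi)\in\mathbb R\times e_0^\perp$, where $t=B^v(y_0)+r^2\bar t$ and $v$ is the endpoint of the ray from $y_0$ in the direction $\pm(e_0+r\xi)$. By (G2), we may assume that $m^\pm$ are supported in a fixed bounded set in these coordinates. By (8),
$$\Theta_r:=r^{-2}\Theta=\bar t+\bar t'+\Phi_r(\xi,\xi'),\qquad\Phi_r=\tfrac14|\xi-\xi'|^2+O(r^2),$$
where the error bound holds in every $C^k$ norm.

A *$w$-cell* is a dyadic cube of side $w$ in these coordinates. For two $w$-cells, write $A\sim A'$ if $|\Theta_r|\le Cw$ on $A\times A'$, with $C$ a large constant.

**Step 2: reduction to cells.** For dyadic $w\in[M^{-2},1]$ and any measures on this bounded set, we claim that
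$$\mathcal S(m^+,m^-)\lesssim\max(w^\beta\Gamma,1)\sum_{A\sim A'}\sqrt{m^+(A)\,m^-(A')}.\tag{10}$$
By subadditivity, it is enough to treat measures carried by single cells $A$ and $A'$. If some flag contributes, then $A\sim A'$ by (G4).

Let $\rho=\max(wr,\tau)$. The cells have diameter $O(wr)$ in the original coordinates. By (G1), the contributing flags therefore form a set of diameter $O(\rho)$. Split it into $O(1)$ parts of diameter at most $\rho/2$.

In one part, fix a flag $z_1$ and form the slabs
$$\mathcal Y_i=\{z:\ i\rho^2/2\le(y-y_1)\cdot e_1<(i+1)\rho^2/2\}.$$
Each slab lies in a box $Q_\rho$. By (G2), there are sets $F_i^\pm$, with bounded overlap in $i$, that contain $E^\pm(z)$ for all $z\in\mathcal Y_i$. Thus
$$\sum_i\mathcal S_{\mathcal Y_i}\le\Gamma(\rho)\sum_i\sqrt{m^+(F_i^+)\,m^-(F_i^-)}\lesssim\Gamma(\rho)\sqrt{m^+(A)\,m^-(A')}.$$
The choice of $r$ gives $\Gamma(\rho)\lesssim\max(w^\beta\Gamma,1)$, which proves (10).

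**Step 3: the high–low inequality.** Define
$$J_w=\iint w^{-1}\big(1+|\Theta_r|/w\big)^{-2}\,dm^+dm^-.$$
Suppose that every $w$-cell has $m^\pm$-mass at most $q^\pm$. We claim that, for $w\le w'\le1$,
$$J_w\lesssim J_{w'}+(w')^{n/2}w^{-d}\sqrt{q^+q^-}.\tag{11}$$

Spread the mass of each $w$-cell uniformly over that cell. This changes $J_w$ and $J_{w'}$ by bounded factors, and it produces densities $f^\pm$ with $\|f^\pm\|_2^2\le w^{-d}q^\pm$.

The function $k=(\sin x/x)^2*\mathbf 1_{[-1,1]}$ is comparable to $(1+|x|)^{-2}$ and has compactly supported Fourier transform. We may therefore compute $J_w$ with the kernel $k_w=w^{-1}k(\cdot/w)$. Take a Schwartz function $\phi$ with $\hat\phi=1$ on $[-1,1]$. Since $|k_w*\phi_{w'}|\lesssim k_{w'}$, the part $k_w*\phi_{w'}$ contributes $O(J_{w'})$.

The remaining kernel has a bounded Fourier transform supported in $|\lambda|\ge1/w'$. For small $r_*$, the mixed Hessian of $\Phi_r$ is close to $-\frac12I$. By Hörmander (1973), the operator with kernel $e^{i\lambda\Phi_r}$ on our bounded set then has $L^2$ norm $O(|\lambda|^{-n/2})$. Writing $\hat f^\pm$ for the Fourier transform in $\bar t$, the remaining contribution is at most
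$$C\int_{|\lambda|\ge1/w'}|\lambda|^{-n/2}\,\|\hat f^+(\lambda,\cdot)\|_2\,\|\hat f^-(\lambda,\cdot)\|_2\,d\lambda\lesssim(w')^{n/2}\|f^+\|_2\|f^-\|_2 .$$
This proves (11).

**Step 4: uniformization.** Let $K\in[\tau^{-\eta},2\tau^{-\eta})$ be a power of $2$. Consider the scales $w_j=K^{-j}\ge M^{-2}$, with $j\ge0$. There are $O(1/\eta)$ of them.

Discard all cells at these scales whose mass is less than $\tau^{2d+1}$. This removes mass $O(\tau)$, so by the definition of $\Gamma$ it lowers $\mathcal S$ by $O(\tau^{1/2}\Gamma)$.

Sort the remaining points by the dyadic sizes of the original masses of the cells containing them. Each measure splits into at most $L=(C\log(1/\tau))^{O(1/\eta)}$ pieces. By subadditivity, some pair of pieces, which we rename $m^\pm$, satisfies $\mathcal S(m^+,m^-)\ge\Gamma/(4L^2)$. For each $j$, there are numbers $q_j^\pm$ such that every $w_j$-cell has $m^\pm$-mass at most $q_j^\pm$, and at most $2/q_j^\pm$ cells have positive mass.

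Fix $j$, and temporarily remove the $w_j$-cells of mass less than $2^{-10}L^{-4}q_j^\pm$. Each measure loses mass at most $2^{-9}L^{-4}$, so we still have $\mathcal S\ge\Gamma/(8L^2)$. Apply (10) to what is left. Summing over the retained cells, we get
$$J_{w_j}\gtrsim w_j^{-1}\sum_{A\sim A'}m^+(A)\,m^-(A')\gtrsim L^{-6}\,w_j^{-1}\sqrt{q_j^+q_j^-}\,\min(w_j^{-\beta},\Gamma).\tag{12}$$

**Step 5: iteration.** For $j\ge1$, (11) and (12) give
$$J_{w_j}\le CJ_{w_{j-1}}+\frac{CL^6K^{n/2}}{w_j^{n/2}\min(w_j^{-\beta},\Gamma)}\,J_{w_j}.$$
We have $\beta-n/2=n/(2n+2)\ge1/4$, and $L^6=o(K)$ as $\tau\to0$. So the last term can be absorbed into the left side whenever $j\ge2n+4$ and $\Gamma w_j^{n/2}\ge K^{n/2+1}$.

If $\Gamma<K^{n/2+1}$, then (9) holds. Otherwise, let $w$ be the smallest of our scales with $\Gamma w^{n/2}\ge K^{n/2+1}$. Using the trivial bound $J_{w_j}\le K^j$ for $j\le2n+4$, and iterating, we obtain $J_w\lesssim K^{2n+4}$. The minimality of $w$ gives
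$$w\le K^4\max(M^{-2},\Gamma^{-2/n}).$$
Finally, Cauchy–Schwarz, the hypothesis on $c$, (G3) and (G4) give
$$\frac{\Gamma^2}{16L^4}\le\tau^{-3n-4}\,r^{n+2}\int_{Q_r(z_0)}m^+(E^+(z))\,m^-(E^-(z))\,dz\lesssim M^{n+2}\,wJ_w .$$
Hence $\Gamma^2\lesssim K^{O(1)}M^{n+2}\max(M^{-2},\Gamma^{-2/n})$. It follows that $\Gamma\lesssim K^{O(1)}\max(M^{n/2},M^\beta)$, which is (9). ∎

### A.3 Proof of Theorem 3.2

Let $\Pi_h$ be the Fourier multiplier $\theta(h|k|)^2$. It suffices to prove, for small dyadic $h$, that
$$\|\Pi_h\sigma\|_{L^1}\lesssim h^{-\gamma_p-O(\eta)}\,HHSW_p(\mu,\nu).\tag{13}$$
Indeed, (4) controls the low frequencies. Also $\|\Pi_h\sigma*\chi_\ell\|_{L^1}\lesssim(1+\ell/h)^{-s-1}\|\Pi_h\sigma\|_{L^1}$, so we can take $\eta$ small and sum over $h$.

**Decomposition of a test function.** Let $\|u\|_\infty\le1$ and $c(y,e)=u*\Psi_e(y)$. For a Borel set $\mathcal Y\subset\mathcal Z$, put
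$$\varphi_{\mathcal Y}=h^{-n/2}\int_{\mathcal Y}c(z)\,\psi_z\,dz .$$
By (5) and (6), $\zeta\,\Pi_hu-\varphi_{\mathcal Z}$ is $O(h^\infty)$ in every $C^k$ norm. By (4) and duality, it remains to bound $\int\varphi_{\mathcal Z}\,d\sigma$. Note that $|c|\lesssim1$ and $|\int\varphi_{\mathcal Z}\,d\sigma|\lesssim1$.

For $\tau\le r\le2$, any flag $z_0$ and any point $x$,
$$\int_{Q_r(z_0)}|c|^2\,dz\lesssim h^{n/2}r^{n+2},\qquad\int_{|y-x|\le r}|c|^2\,dz\lesssim h^{n/2}r^d.\tag{14}$$
To see the first bound, note that up to $O(h^\infty)$ the values of $c$ on $Q_r(z_0)$ depend only on the restriction of $u$ to $\{|x'-y_0|\le2r,\ |(x'-y_0)\cdot e_0|\le3r^2\}$. This set has volume $O(r^{n+2})$, so Plancherel's theorem and (5) give the bound. For the second, restrict $u$ to a ball of radius $2r$.

Next, $g=g^\pm_{\varphi_{\mathcal Y}}$ satisfies
$$\iint_{T\times S^n}\big(|g|^2+h^2|\partial_tg|^2\big)\,dt\,dv\lesssim h^{-n-2}.\tag{15}$$
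Indeed, by (5) the map $u\mapsto h^{-n/4}c$ is an $L^2$ contraction. Applying its adjoint and using (14), we see that $\varphi_{\mathcal Y}$ is $\zeta$ times a function with $L^2$ norm $O(1)$ and spectrum in $|k|\le2/h$. So $\|\Delta^j\varphi_{\mathcal Y}\|_2\lesssim h^{-2j}$ for all $j$. By (2),
$$\iint(1+h|\lambda|)^{n+4}\,|\tilde\varphi_{\mathcal Y}|^2\,\omega\,d\lambda\,dv\lesssim1.$$
Plancherel's theorem in $t$ now gives (15). We will combine it with the elementary inequality
$$\sup_I|g|^2\lesssim h^{-1}\int_I\big(|g|^2+h^2|\partial_tg|^2\big)\,dt\qquad\text{for intervals with }|I|\ge h.\tag{16}$$

#### The case $1\le p<2$

Let $a(v)=\int|D(t,v)|\,dt$, so that $\|a\|_p\le HHSW_p(\mu,\nu)$. The argument is homogeneous in $\sigma$, so assume $\|a\|_p=1$. For $\Lambda>0$, write
$$D_1=D\,\mathbf 1_{a>\Lambda},\qquad D_2=D-D_1,\qquad m=|D_1|\,dt\,dv .$$
The mass of $m$ is at most $\Lambda^{1-p}$.

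Let $\mathcal Y=\{z:\ m(E^+(z))\le m(E^-(z))\}$ and $g=g^+_{\varphi_{\mathcal Y}}+g^-_{\varphi_{\mathcal Z\setminus\mathcal Y}}$. By (3), $\int\varphi_{\mathcal Z}\,d\sigma=-\iint gD$. Proposition 4.1 gives
$$\Big|\iint gD_1\Big|\lesssim h^{-3n/2-2}\int_{\mathcal Z}|c(z)|\sqrt{m(E^+(z))\,m(E^-(z))}\,dz+O(h^\infty)\Lambda^{1-p}.$$
By (14), Proposition 4.2 applies to a constant multiple of $h^{-n/4}|c|$. Since $1+n/2+\beta/2=\gamma_1$, the right side is $O(A_1\Lambda^{1-p})$ with $A_1=h^{-\gamma_1-O(\eta)}$.

By (15) and (16), $\int\sup_T|g|^2\,dv\lesssim h^{-d-2}$. Hence, with $A_2=h^{-(d+2)/2}$,
$$\Big|\iint gD_2\Big|\lesssim A_2\,\|a\mathbf 1_{a\le\Lambda}\|_2\le A_2\Lambda^{1-p/2}.$$
Taking $\Lambda=(A_1/A_2)^{2/p}$ bounds both terms by $A_1^{2/p-1}A_2^{2-2/p}=h^{-\gamma_p-O(\eta)}$. This proves (13).

#### The case $p\ge2$

It suffices to treat $p=2$. Put $\varepsilon=HHSW_2(\mu,\nu)$ and $\kappa=\tau^{1/4}$. For a large constant $C_1$, call a flag $z$ *heavy* if
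$$\mu\big(\{x:\ |B^{v^-(z)}(x)-B^{v^-(z)}(y)|\le C_1\tau\}\big)>\kappa .$$
Let $\mathcal Y$ be the set of heavy flags, and set
$$g_1=g^-_{\varphi_{\mathcal Z\setminus\mathcal Y}},\qquad g_2=g^+_{\varphi_{\mathcal Y}},\qquad g=g_1+g_2 .$$
A given horosphere belongs to $E^\pm(z)$ for a set of flags of measure $O(\tau^{n+2})$. So Proposition 4.1 gives $|g|\lesssim h^{-d-O(\eta)}$ on $T\times S^n$.

Write $g^*(t,v)=\sup_{|t'-t|\le h}|g(t',v)|$. For $t,t'\in[-R,R]$, a primitive $G$ of $g$ satisfies
$$|G(t,v)-G(t',v)|\le|t-t'|\,g^*(t,v)+h^{-1}|t-t'|^2\sup|g| .$$
Integrate this against an optimal coupling of $B^v_\#\mu$ and $B^v_\#\nu$, and then over $v$. We obtain
$$\Big|\int\varphi_{\mathcal Z}\,d\sigma\Big|\lesssim\varepsilon\,(I_1+I_2)^{1/2}+h^{-d-1-O(\eta)}\varepsilon^2,\qquad I_i=\iint g_i^*(B^v(x),v)^2\,d\mu(x)\,dv.\tag{17}$$

**Flags that are not heavy.** We have $g_1(t,v)=O(h^\infty)$ unless $(t,v)\in E^-(z)$ for some $z\notin\mathcal Y$. In that case $\mu(\{|B^v-t|\le3h\})\le\kappa$, provided $C_1$ is large. Cut $[-R,R]$ into intervals of length $h$, and apply (16) to their triples. With (15), this gives
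$$I_1\lesssim\kappa\,h^{-n-3}.\tag{18}$$

**Heavy flags.** Fix $x\in\Omega_R$, $|t_0|\le h$ and $j\in\{0,1\}$. Put
$$U_z(v)=(h\partial_t)^jg^+_{\psi_z}(B^v(x)+t_0,v).$$
By (16), any uniform bound on $\|h^{-n/2}\int_{\mathcal Y}c(z)U_z\,dz\|^2_{L^2(dv)}$ also bounds $I_2$, up to a constant. By Proposition 4.1,
$$|U_z|\lesssim h^{-n-2}\mathbf 1_{V_z}+O(h^\infty),\qquad V_z=\{v:\ (B^v(x)+t_0,v)\in E^+(z)\}.$$

For fixed $v$, consider the coordinates
$$X_v(y)=-\nabla_vB^v(y)=\frac{2(y-(y\cdot v)v)}{|y-v|^2},\qquad Y_v(y)=e^{-B^v(y)}.$$
These are upper half-space coordinates with $v$ at infinity, and they are uniformly bi-Lipschitz on $|y|\le r_1$. We use them in three observations.

*(a) The set $V_z$ has measure $O\big(\tau^{n+1}/(|y-x|+\tau)\big)$.*

This is clear if $|y-x|\le\tau$. Otherwise, let $F(v)=B^v(x)-B^v(y)$. Then $|F|+|\nabla F|\approx|y-x|$ and $|\nabla^2F|\lesssim|y-x|$. On $V_z$ we have $|F|\lesssim\tau^2$. So if $V_z$ is nonempty, $\nabla F$ is nearly constant and of size $\approx|y-x|$ on the cap $|v-v^+(z)|\le C_0\tau$. Thus $V_z$ has thickness $O(\tau^2/|y-x|)$ in one direction of that cap.

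*(b) We have $\langle U_z,U_{z'}\rangle=O(h^\infty)$ unless, for some $b\approx1$ and all $v\in V_z$,*
$$X_v(y')-X_v(x)=b\,\big(X_v(y)-X_v(x)\big)+O(\tau).\tag{19}$$

By (7), up to $O(h^\infty)$, $U_z$ is a superposition of functions $a(v)e^{i\lambda(B^v(x')-B^v(x))}$, of total weight $h^{-O(1)}$. Here $\lambda\approx1/h$, $|x'-y|\le\tau$, and $a$ is a bump function adapted to the cap of radius $2C_0\tau$ about $v^+(z)$. The same holds for $U_{z'}$, with parameters $\lambda'$ and $x''$.

The phase in the inner product has gradient
$$-\lambda\big(X_v(x')-X_v(x)\big)+\lambda'\big(X_v(x'')-X_v(x)\big).$$
Each $X_v$ varies by $O(\tau)$ over the cap. So if (19) fails with a large constant, this gradient has size $\gtrsim\tau/h$ on the whole cap. After rescaling the cap, non-stationary phase applies with parameter $\tau^2/h=h^{-\eta}$.

*(c) Fix $z$ and $v\in V_z$. The heavy flags $z'$ with $v\in V_{z'}$ that satisfy (19) have measure $O(\tau^{2n+1}\,\tau^{1/2}/\kappa)$.*

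Write $y'=(X',Y')$ in the coordinates attached to $v$. The direction $e'$ lies in a cap of measure $O(\tau^n)$ about the direction from $y'$ to $v$. The height $Y'$ lies in an interval of length $O(\tau^2)$. By (19), $X'$ lies within $O(\tau)$ of a fixed line.

The endpoint $v^-(z')$ is within $O(\tau)$ of the ideal point $v'=(X',0)$. For $x_1=(X_1,Y_1)\in\Omega_R$,
$$B^{v'}(x_1)-B^{v'}(y')=\log\frac{|X_1-X'|^2+Y_1^2}{Y_1Y'} .$$
If $z'$ is heavy, this quantity is $O(\tau)$ for a set of $x_1$ of $\mu$-measure greater than $\kappa$.

For fixed $x_1$ and $Y'$, that condition confines $|X_1-X'|^2$ to an interval of length $O(\tau)$. On any line, it therefore confines $X'$ to a set of length $O(\tau^{1/2})$. By Fubini's theorem and Markov's inequality, the values of $X'$ that come from heavy flags have length $O(\tau^{1/2}/\kappa)$ on each line. Multiplying by $\tau^{n-1}\cdot\tau^2\cdot\tau^n$ proves (c).

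Together, (a), (b) and (c) give
$$\int_{\mathcal Y}|\langle U_z,U_{z'}\rangle|\,dz'\lesssim h^{-2n-4}\,\frac{\tau^{3n+2}}{|y-x|+\tau}\,\frac{\tau^{1/2}}\kappa .$$
Summing the second bound in (14) over dyadic radii gives $\int_{\mathcal Z}|c|^2(|y-x|+\tau)^{-1}\,dz\lesssim h^{n/2}$. Now expand the squared norm and use $2|c(z)c(z')|\le|c(z)|^2+|c(z')|^2$. We get
$$I_2\lesssim h^{-n/2}\,h^{-2n-4}\,\tau^{3n+2}\,\frac{\tau^{1/2}}\kappa=h^{-n-3-O(\eta)}\,\frac{\tau^{1/2}}\kappa.\tag{20}$$

**Conclusion.** Since $\kappa=\tau^{1/4}$, (18) and (20) give $(I_1+I_2)^{1/2}\lesssim h^{-\gamma_2-O(\eta)}$. The left side of (17) is also $O(1)$, and $\min(1,X)\le\sqrt X$. So the last term in (17) can be replaced by $h^{-(d+1)/2-O(\eta)}\varepsilon$. As $(d+1)/2<\gamma_2$, this proves (13). ∎

### A.4 Proof of Theorem 3.1

**GHSW.** In the Klein coordinate $k=2x/(1+|x|^2)$, we have $P^v=\operatorname{arctanh}(k\cdot v)$. The change of coordinates is bi-Lipschitz on $\Omega_R$, and $\operatorname{arctanh}$ is bi-Lipschitz on $[-\tanh R,\tanh R]$. So $W_p$ and $GHSW_p$ are comparable to the Euclidean $W_p$ and $SW_p$ on a ball. The value of $\alpha_p^G$ follows from Section 2.1.

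**HHSW, lower bound.** Let $\varepsilon=HHSW_p(\mu,\nu)$, and take $s>\gamma_p$ with $s\ne p$. By (1) and Theorem 3.2,
$$W_p^p(\mu,\nu)\lesssim\sum_{j\ge0}2^{-pj}\min(1,2^{sj}\varepsilon)\lesssim\varepsilon^{\min(1,p/s)} .$$
Now let $s$ decrease to $\gamma_p$.

**HHSW, upper bound.** We adapt the small-mass construction of Zighem (2026). Let $\varrho$ be the uniform probability on $\Omega_R\setminus\Omega_{R/2}$. Let $f_0,f_1$ be smooth probability densities with disjoint supports in $\Omega_{R/8}$, and put $\mu_i=(1-\varepsilon)\varrho+\varepsilon f_i$.

A mass $\varepsilon$ must travel a fixed distance, so $W_p^p(\mu_0,\mu_1)\gtrsim\varepsilon$. The projected distribution functions differ by $O(\varepsilon)$, and only on $[-R/8,R/8]$. The density of $B^v_\#\varrho$ is bounded below on $[-R/4,R/4]$. The quantile functions therefore differ by $O(\varepsilon)$, and $HHSW_p(\mu_0,\mu_1)\lesssim\varepsilon$. Hence $\alpha_p^H\le1/p$.

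The last assertion of the theorem follows because $\gamma_p<s_p$, and $p<s_p$ exactly when $p<(d+2)/2$. ∎

### A.5 Proof of Theorem 3.3

**The inequality.** Let $m=|D|\,dt\,dv$, which has mass $\varepsilon=HHSW_1(\mu,\nu)$. By (3) and Proposition 4.1,
$$\Big|\int\psi_z\,d\sigma\Big|^2\lesssim h^{-2n-4}\,m(E^+(z))\,m(E^-(z))+O(h^\infty)\varepsilon^2 .$$
The packets with $|y|>r_1$ contribute $O(h^\infty)\varepsilon^2$ in total, by (4) and (6). So (5) and (G3) give
$$\int\theta(h|k|)^2\,|\hat\sigma(k)|^2\,dk\lesssim h^{-n/2}\,h^{-2n-4}\,\tau^{2n+2}\,\varepsilon^2=h^{-3(d+1)/2-O(\eta)}\varepsilon^2 .$$
Multiply by $h^{2s}$ and sum over $h$, using (4) for the low frequencies.

**Failure for HHSW.** By homogeneity, the inequality would extend to complex measures of total mass zero, with $\|D\|_{L^1}$ on the right. Take $\sigma=h\,\partial_1(\zeta_0\Psi_{e_1})$, where $\zeta_0$ is a cutoff supported in $\Omega_R$ and equal to $1$ near $0$. For $s\ge0$,
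$$\|\sigma\|_{H^{-s}}\ge\|\sigma\|_2^2/\|\sigma\|_{H^s}\gtrsim h^{s-(n+2)/4}.$$
The function $D(\cdot,v)$ is the density of $B^v_\#\big(h\,\partial_1B^v\,\zeta_0\Psi_{e_1}\big)$, so its $L^1$ norm is $O(h)$. By part 1 of Proposition 4.1, it is $O(h^\infty)$ unless $v$ is within $C_0\tau$ of $\pm e_1$. Thus $\|D\|_{L^1}\lesssim h\tau^n$. Letting $h\to0$ and then $\eta\to0$ forces
$$s\ge1+\frac n2+\frac{n+2}4=\frac{3(d+1)}4 .$$

**Failure for GHSW.** In Klein coordinates, it suffices to treat $SW_1$. Let $f=a(k_1/h)\,b(k')$, with $a$ and $b$ bump functions of small support, and let $\sigma=(h\partial_1)^{d+1}f$. As above, $\|\sigma\|_{H^{-s}}\gtrsim h^{s+1/2}$.

Let $\mathcal R_v$ denote projection in the direction $v=(v_1,v')$. Since $\mathcal R_v\partial_j=v_j\partial_t\mathcal R_v$, the distribution function of $\mathcal R_v\sigma$ equals $(hv_1)^{d+1}v_j^{-d}\,\mathcal R_v\partial_j^df$ for each $j$ with $v_j\ne0$. Its $L^1$ norm is therefore $O\big(h^2\min(1,(h/|v'|)^d)\big)$. The average over $v$ is $O(h^{d+1})$, which forces $s\ge d+1/2$. ∎

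### A.6 Proof of Proposition 3.4

The lower bound is Theorem 3.1. For the upper bound, we build a function that is a short sum of horocyclic waves from either side.

**Construction.** Use upper half-plane coordinates $(x,y)$, with the origin at $(0,1)$. Put $S(\rho,y)=\sqrt{\rho^2y-y^2}$. The curves $x\pm S(\rho,y)=b$ are arcs of the horocycle based at $b$ with Euclidean diameter $\rho^2$. The Busemann function of $b$ equals $2\log\rho$ on them, up to an additive constant. At $(x,y,\rho)=(0,1,\sqrt2)$, we have $b=\pm1$ and both arcs are vertical.

Fix small intervals $I_\pm$ about $\pm1$. Then take bump functions $a$ near $(0,1)$ and $w$ near $\sqrt2$, with sufficiently small supports. For $\delta=\sqrt{2\pi h}$ and $\vartheta\in[0,2\pi]$, set
$$f_\vartheta=a(x,y)\sum_{j\in\mathbb Z}w(j\delta)\,e^{ij\vartheta}\,e^{i(x+S(j\delta,y))/h},\qquad\sigma_\vartheta=h\,\partial_xf_\vartheta\,dx\,dy .$$

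**The projections are small.** With $\rho_l=(l-\vartheta/2\pi)\delta$, Poisson summation gives
$$f_\vartheta=a\,e^{ix/h}\sum_{l\in\mathbb Z}\delta^{-1}\int w(\rho)\,e^{i(S(\rho,y)-\rho\rho_l)/h}\,d\rho .$$
The terms with $\rho_l$ away from $\sqrt2$ sum to $O(h^\infty)$. In the other terms, the phase has one nondegenerate critical point, given by $\rho^2=\rho_l^2y/(\rho_l^2-y)$, with critical value $-S(\rho_l,y)$.

By stationary phase, $f_\vartheta$ is therefore also a sum of $O(h^{-1/2})$ waves $A_l\,e^{i(x-S(\rho_l,y))/h}$, up to $O(h^\infty)$. The amplitudes $A_l$ are uniformly smooth.

Now multiply one wave by a smooth function, and project it with the Busemann function of $b$.

- If $b\in I_+$, use the first representation and the coordinates $(\rho,y)$, where $x=b-S(\rho,y)$. The projected density at $\rho$ is an integral in $y$ with phase $(S(j\delta,y)-S(\rho,y))/h$. Since $\partial_y\partial_\rho S\ne0$, it is $O((1+|\rho-j\delta|/h)^{-2})$. Its $L^1$ norm is $O(h)$.
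- If $b\in I_-$, the second representation gives the same bound.
- For all other $b$, including $b=\infty$, the horocycles are transverse to the wave fronts, and the projection is $O(h^\infty)$.

The function $D(\cdot,v)$ is the density of $B^v_\#(h\,\partial_xB^v\,f_\vartheta)$. Summing over the waves gives
$$\|D\|_{L^1}\lesssim h^{3/2}\quad\text{for every }\vartheta.\tag{21}$$

**The function is spread out.** Let $\mathbb E$ denote the average over $\vartheta$. By orthogonality,
$$\mathbb E\|f_\vartheta\|_2^2\approx h^{-1/2},\qquad\mathbb E\|\nabla\sigma_\vartheta\|_2^2\lesssim h^{-5/2}.$$
In $\mathbb E\|f_\vartheta\|_4^4$, only the quadruples $(j,\ j+k+l,\ j+k,\ j+l)$ survive. Their phase is
$$2\pi kl\int_0^1\!\!\int_0^1\partial_\rho^2S\big((j+tk+t'l)\delta,\,y\big)\,dt\,dt' .$$
The function $\partial_\rho^2S=-(y/(\rho^2-y))^{3/2}$ has a strictly negative derivative in $y$. So each quadruple contributes $O((1+|kl|)^{-2})$, and $\mathbb E\|f_\vartheta\|_4^4\lesssim h^{-1}$.

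Hölder's inequality now gives $\mathbb E\|f_\vartheta\|_1\approx h^{-1/4}$. The same holds for $\sigma_\vartheta$, whose density is $if_\vartheta+O(h^{1/2})$.

**Conclusion.** Let $\|\sigma\|_*$ be the supremum of $|\int\phi\,d\sigma|$ over $1$-Lipschitz $\phi$. Mollification gives $\|\sigma\|_1\lesssim\ell^{-1}\|\sigma\|_*+\ell\|\nabla\sigma\|_1$. Taking $\ell$ to be a small multiple of $h$ and averaging, we obtain $\mathbb E\|\sigma_\vartheta\|_*\gtrsim h^{3/4}$.

Suppose that $W_1\lesssim HHSW_1^\alpha$ with $0<\alpha\le1$. Apply this to the normalized positive and negative parts of $\operatorname{Re}\sigma_\vartheta$, and likewise of $\operatorname{Im}\sigma_\vartheta$. This gives $\|\sigma_\vartheta\|_*\lesssim\|\sigma_\vartheta\|_1^{1-\alpha}\|D\|_{L^1}^\alpha$. By (21) and Jensen's inequality,
$$h^{3/4}\lesssim h^{-(1-\alpha)/4}\,h^{3\alpha/2}.$$
Letting $h\to0$ gives $\alpha\le4/7$. ∎
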